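# Polynomial-time Dimension in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much noise an efficient learning algorithm must tolerate in order to force its concept class to be small in polynomial-time dimension. Tolerance is measured by the approximation ratio $K$: the learner must reach error $K\cdot\mathrm{opt}+\epsilon$, with any hypothesis. We answer the question for classes of polynomial-size circuits on $n$ attributes, assuming subexponentially secure one-way functions. For learning under the uniform distribution with a constant rational ratio $K$, the largest possible dimension is exactly the binary entropy of $(K-1)/2K$. For distribution-free learning there is a sharp threshold at $n/\log n$. If $K=o(n/\log n)$, the dimension is zero. If $K=\Theta(n/\log n)$, it is less than one but can be arbitrarily close to one. If $K=\omega(n/\log n)$, it can equal one. The upper bounds need only $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$.

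## 1 Introduction

A learning algorithm sees examples from the whole instance space before it makes a prediction. The betting strategies that define resource-bounded dimension [17] must bet on each label having seen only the lexicographically earlier ones. Gavaldà, López-Valdés, Mayordomo and Vinodchandran [6] proved that this restriction is harmless in polynomial space: PAC learnable classes have pspace-dimension zero. For polynomial time they obtained the optimal bound $\mathcal H(\alpha)$ for classes learnable on-line with $\alpha2^n$ mistakes, and they left the relation between PAC learning and p-dimension as future work.

Several earlier results bear on that relation. Lindner, Schuler and Watanabe [16] showed, under a derandomization hypothesis, that PAC learnable subclasses of P/poly have p-measure zero, which gives no bound on their dimension. Hitchcock characterized dimension by logarithmic loss [10] and derived dimension zero from mistake bounds [11]. Kakade and Kalai [12] converted proper agnostic learners into on-line learners for instances known in advance. Later work on that conversion [3, 22] assumes an oracle for exact empirical risk minimization. On the negative side, one-way functions separate PAC learning from mistake-bound learning (Blum [2]), and they separate p-dimension from time-bounded Kolmogorov complexity rates (Nandakumar, Pulari, Akhil S and Sarma [18]).

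These results concern the two ends of a scale: learners that handle noise optimally, and learners that need not handle it at all. We ask how the p-dimension varies along this scale. *How large can the p-dimension of a class be if it is efficiently learnable with error $K\cdot\mathrm{opt}+\epsilon$?* To our knowledge this question has not been considered.

Our first answer concerns the uniform distribution. The dimension is at most $\mathcal H((K-1)/2K)$, and this value is attained. Thus every ratio above one allows positive dimension.

Our main result concerns distribution-free learning, where the answer is very different. Every ratio $o(n/\log n)$ forces dimension zero, while every ratio $\omega(n/\log n)$ allows dimension one. The threshold is the number of times that $\{0,1\}^n$ can be successively divided into polynomially many pieces. At each of these scales, a learner lets us predict a fraction $\Omega(1/K)$ of the labels that remain unknown. Conversely, giving up a fraction $O(1/K)$ of the labels at each scale makes a pseudorandom concept learnable with ratio $K$.

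The upper bounds use the familiar view of a learner as a test against random labels [14], together with the idea of filling the future with random labels [12, 3]. The lower bounds use Blum's idea [2] that later instances may reveal the keys of earlier ones in the tree of Goldreich, Goldwasser and Micali [7]. Encoding a key inside a concept goes back at least to [5]. The main new ingredients are the iteration over scales and a sparse code that can be decoded, despite noise, from any polynomially large set of positions.

## 2 Preliminaries

Logarithms are in base two, $\mathcal H$ is the binary entropy, and $\#A$ is the cardinality of $A$. We identify $\{0,1\}^n$ with $\{0,\dots,2^n-1\}$, and a language with its characteristic sequence. A *block* is the set of all strings in $\{0,1\}^n$ with a given prefix. Our constructions are described for large $n$. At the remaining lengths, gales bet evenly and the classes we construct contain only the zero concept.

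### 2.1 Effective dimension

**Definition.** An *$s$-gale* is a function $d:\{0,1\}^*\to[0,\infty)$ with $d(w0)+d(w1)=2^sd(w)$ for all $w$. It *succeeds* on a language if it is unbounded on the prefixes of that language. The *p-dimension* $\dim_{\mathrm p}(X)$ is the infimum of the $s$ for which some polynomial-time computable $s$-gale succeeds on every member of $X$.

If $s>\dim_{\mathrm p}(X)$ and $2^s$ is rational, the gale can be taken rational-valued and exactly computable in polynomial time [17]. Such a gale has time $2^{O(n)}$ for its bets on instances of length $n$.

### 2.2 Learning models

A *concept class* is a sequence $\mathcal C=\{\mathcal C_n\}$ of nonempty sets of functions $\{0,1\}^n\to\{0,1\}$. **Throughout, the concepts in $\mathcal C_n$ have circuits of size bounded by a polynomial in $n$.** The dimension of $\mathcal C$ is that of the set of languages $L$ with $L^{=n}\in\mathcal C_n$ for every $n$.

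We use the agnostic model [13]. For a distribution $\mu$ on $\{0,1\}^n\times\{0,1\}$, let
$$\mathrm{err}_\mu(h)=\Pr_{(x,b)\sim\mu}[h(x)\ne b],\qquad \mathrm{opt}_\mu=\min_{c\in\mathcal C_n}\mathrm{err}_\mu(c).$$

**Definition.** Let $K=K(n)\ge1$. The class $\mathcal C$ is *learnable with ratio $K$* if some algorithm, given $n,\epsilon,\delta$ and independent examples from any $\mu$, runs in time polynomial in $n,1/\epsilon,1/\delta$ and outputs, with probability at least $1-\delta$, a circuit $h$ such that
$$\mathrm{err}_\mu(h)\le K\cdot\mathrm{opt}_\mu+\epsilon .$$
For learning *under the uniform distribution*, the guarantee is required only when the instance $x$ is uniformly distributed.

Taking $\mathrm{opt}_\mu=0$ shows that a class learnable with any ratio is PAC learnable.

### 2.3 Complexity hypotheses

The upper bounds assume $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. By [1], for every rational $\xi>0$ this gives generators $G_M:\{0,1\}^{\lceil M^\xi\rceil}\to\{0,1\}^M$, computable in time $2^{O(M^\xi)}$, for which infinitely many $M$ are *good*. Here good means that no circuit of size $M$ distinguishes the output of $G_M$ from uniform with advantage above $1/M$.

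The lower bounds assume the following.

**Hypothesis (G).** There are $\xi>0$ and a polynomial-time length-doubling generator $\Gamma$ such that, for all large seed lengths $\ell$, circuits of size $2^{\ell^\xi}$ distinguish its output from uniform with advantage at most $2^{-\ell^\xi}$.

Hypothesis (G) follows from one-way functions that are subexponentially secure against circuits [9]. It implies $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$, because the range of $\Gamma$ is in EXP.

Both directions need some hypothesis. If $\mathrm{BPP}=\mathrm{EXP}$, a p-random language in EXP forms a class of dimension one that is learnable with ratio one. If $\mathrm P=\mathrm{PSPACE}$, all classes considered here have p-dimension zero.

## 3 Tools for bounding the dimension

This section gives a criterion for upper bounds, a criterion for lower bounds, and a way to extract predictions from a learner. All three are used in both learning models.

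### 3.1 Forecasters

**Definition.** A *forecaster* divides $\{0,1\}^n$ into blocks, called *cells*, of a common polynomial-time computable size at least $2^{n/2}$. It consists of two algorithms that run in time polynomial in $n$, query a concept $c$, and share a random string $r$.

1. The *adviser* receives a cell $J$ and returns $n$ bits of advice. It may query $c$ anywhere.
2. The *predictor* receives $x\in J$ and the advice. It queries $c$ only before $J$, and returns a rational distribution $\pi_x$ on $\{0,1\}$ with both probabilities at least $1/n$.

Put $\mathrm{loss}(c,r)=\mathbb E_x\log(1/\pi_x(c(x)))$ for uniform $x$. The *rate* of the forecaster on $\mathcal C$ is $\limsup_n\max_{c\in\mathcal C_n}\mathbb E_r\,\mathrm{loss}(c,r)$.

We allow coins of rational bias. The loss is at most $\log n$, so simulating these coins with exponentially small error does not change the rate.

**Lemma 3.1** *Assume $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. If $\mathcal C$ has a forecaster of rate at most $\rho$, then $\dim_{\mathrm p}(\mathcal C)\le\rho$.*

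**Proof.** Concepts have small circuits. Hence there is an integer $b$ such that, for each $c\in\mathcal C_n$, a probabilistic circuit of size $n^b$ accepts $r$ with probability within $1/n$ of $\mathrm{loss}(c,r)/\log n$. Take the generators $G_M$ with $\xi=1/(2b)$. For $n^b\le M\le n^{2b}$, their seeds have at most $n$ bits. If such an $M$ is good, then $G_M$ also fools probabilistic circuits, by averaging. Some output $r$ of $G_M$ therefore satisfies $\mathrm{loss}(c,r)\le\rho+o(1)$.

For each $r$, define a distribution $P_r$ on truth tables by generating the cells in order. For each cell, choose the advice uniformly and draw the labels independently from the predictor's distributions, answering its queries with the labels already generated. Then
$$P_r(c)\ge 2^{-n2^{n/2}}\,2^{-2^n\mathrm{loss}(c,r)}.$$
Form a mixture that gives weight $1/2$ to the uniform distribution. Divide the remaining weight equally among the $P_r$ obtained from all $M\in[n^b,n^{2b}]$ and all seeds. Let $d_n(v)$ be the probability of the prefix $v$ under this mixture. It is computable in time $2^{O(n)}$.

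For rational $s>\rho$, define the p-computable $s$-gale
$$d(w)=2^{s|w|}\prod_{i}d_i(w^i),$$
where $w^i$ is the part of $w$ that labels instances of length $i$.

Let $L$ belong to $\mathcal C$, let $M$ be large and good, and put $N=\lfloor M^{1/b}\rfloor$. Every $n\in[N/2,N]$ satisfies $n^b\le M\le n^{2b}$, so $-\log d_n(L^{=n})\le(\rho+o(1))2^n$. For smaller $n$ this quantity is at most $2^n+1$. Therefore
$$\log d(L[0\dots2^{N+1}-2])\ge(s-\rho-o(1))2^{N+1}.$$
There are infinitely many good $M$, so $d$ succeeds on $L$. □

### 3.2 Keyed classes

Assume (G). Fix a polynomial $\ell=\ell(n)\ge n^2$ for which $\Gamma$ is secure against size $2^{n^2}$ with advantage $2^{-n^2}$. Place $\sigma\in\{0,1\}^\ell$ at the root of the binary tree of depth $n$, and label the other nodes by $\sigma_{v0}\sigma_{v1}=\Gamma(\sigma_v)$.

The *key* $k_t\in\{0,1\}^{n\ell}$ of an instance $t$ has $n$ entries. Its $i$-th entry is $\sigma_{v0}$ if the prefix of $t$ of length $i$ is $v1$, and is $0^\ell$ otherwise. From $t$ and $k_t$ one can compute, in polynomial time, any $\sigma_x$ with $x<t$ and any $k_{t'}$ with $t'\le t$.

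**Definition.** Divide $\{0,1\}^n$ into blocks, called *leaves*, of a polynomial-time computable size $g$, where $g\to\infty$ and $g\le n^{O(1)}$. A class $\mathcal C_n=\{c_\sigma:\sigma\in\{0,1\}^\ell\}$ is *keyed* if there is a polynomial-time function $F$ such that the labels of $c_\sigma$ on the leaf $J$ with first element $t$ are
$$F\big(t,k_t,(\sigma_x)_{x\in J}\big).$$

For such a $t$ and any $k\in\{0,1\}^{n\ell}$, let $c_{t,k}$ be the function on $[0,t)$ computed by treating $k$ as the key of $t$. It can be evaluated in polynomial time, and $c_{t,k_t}$ agrees with $c_\sigma$ on $[0,t)$.

**Lemma 3.2** *Assume (G) and let $\mathcal C$ be keyed. Suppose that, for all but an $o(1)$ fraction of the leaves and for every $k$, no value of $F(t,k,u)$ has probability above $2^{-\rho g}$ when $u$ is uniform. Then $\dim_{\mathrm p}(\mathcal C)\ge\rho$.*

**Proof.** Let $s<s'<\rho$, and let $d$ be an exactly computable polynomial-time $s$-gale. We choose $L^{=n}\in\mathcal C_n$ successively for each $n$.

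Consider a leaf $J$ with labels $v$, preceded in the characteristic sequence by $w$. Call it *profitable* if $d(wv)>2^{(s-s')g}d(w)$. Since $\sum_{|v|=g}d(wv)=2^{sg}d(w)$, at most $2^{s'g}$ strings $v$ make it profitable for a given $w$.

Fix the shorter lengths. Then $w$ is determined by $k_t$, and profitability is decided from $(k_t,(\sigma_x)_{x\in J})$ by a circuit of size $2^{O(n)}$. Working from the root down, replace the output of $\Gamma$ by a uniform string at each proper prefix of an element of $J$. There are at most $2^n$ such nodes, and none is an entry of $k_t$. Each replacement thus changes the probability of being profitable by at most $2^{-n^2}$. At the end, $(\sigma_x)_{x\in J}$ is uniform and independent of $k_t$. A leaf satisfying the hypothesis is therefore profitable with probability at most
$$2^{(s'-\rho)g}+2^{n-n^2}=o(1).$$

Choose $\sigma$ so that an $o(1)$ fraction of the leaves is profitable, and put $L^{=n}=c_\sigma$. All but $o(N)$ of the first $N$ bits of $L$ lie in completed leaves that are not profitable. Each other bit multiplies the capital by at most $2^s$. The capital after $N$ bits is at most $2^{(s-s')N+o(N)}$, so $d$ does not succeed on $L$. □

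### 3.3 Learners as tests

A learner with ratio $K$ gives a polynomial-time test $D_\epsilon$. Run the learner with accuracy $\epsilon$ and $\delta=1/10$. Use fresh examples to estimate the error of its hypothesis, with deviation less than $\epsilon$ except with probability $1/10$. Accept if the estimate is at most $1/2-\epsilon$. Then:

i) If the labels are uniform and independent of the instances, $D_\epsilon$ accepts with probability at most $1/10$.

ii) If the learner's guarantee applies to $\mu$ and $K\cdot\mathrm{opt}_\mu\le1/2-3\epsilon$, it accepts with probability at least $4/5$.

Now consider any test with $m$ inputs from a finite set $\Omega$. Let $V(\mu)$ be its acceptance probability on independent inputs from $\mu$. The *score* $\varphi_\mu(z)$ is its acceptance probability when one of these inputs, chosen uniformly, is replaced by $z$. Set
$$\tau=\frac1{20m},\qquad B=\text{the least power of two that is at least }100m^2. \tag{1}$$

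**Lemma 3.3** *Let $u_1,\dots,u_B$ and $\nu_1,\dots,\nu_B$ be distributions on $\Omega$, and put*
$$\mu_j=(\nu_1+\dots+\nu_j+u_{j+1}+\dots+u_B)/B .$$
*Suppose that for each $j$ there is a function $f_j$, everywhere within $\tau$ of $\varphi_{\mu_{j-1}}$, with $\mathbb E_{\nu_j}f_j\le\mathbb E_{u_j}f_j+\tau$. Then $V(\mu_B)\le V(\mu_0)+1/5$.*

**Proof.** Expand the $m$-fold product of $\mu_j=\mu_{j-1}+(\nu_j-u_j)/B$. The terms with exactly one factor $(\nu_j-u_j)/B$ contribute
$$\frac mB\big(\mathbb E_{\nu_j}\varphi_{\mu_{j-1}}-\mathbb E_{u_j}\varphi_{\mu_{j-1}}\big)\le\frac{3m\tau}B$$
to $V(\mu_j)-V(\mu_{j-1})$. The terms with more such factors contribute at most $\sum_{i\ge2}\binom mi(2/B)^i\le(2m/B)^2$. Summing over $j$ gives at most $3m\tau+4m^2/B<1/5$. □

Scores can be estimated efficiently when $\mu$ can be sampled and $\#\Omega\le2^{n+2}$. Draw $O(n/\tau^2)$ tuples, each consisting of a position, the other $m-1$ inputs, and the coins of the test. Let $f(z)$ be the fraction of these tuples on which the test accepts after inserting $z$, rounded to the nearest multiple of $\tau$. By Hoeffding's inequality and a union bound, $f$ is everywhere within $\tau$ of $\varphi_\mu$, except with probability $2^{-n}$. We call $f$ an *estimated score*. Once the tuples are stored, evaluating $f$ needs no further samples.

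## 4 Dimension and learning under the uniform distribution

This section determines the largest dimension compatible with a constant ratio under the uniform distribution. We begin with the upper bound.

**Theorem 4.1** *Assume $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. If $\mathcal C$ is learnable with constant ratio $K$ under the uniform distribution, then*
$$\dim_{\mathrm p}(\mathcal C)\le\mathcal H\Big(\frac{K-1}{2K}\Big).$$

**Proof.** Fix positive rationals $\gamma,\epsilon$ with $\gamma<(1-6\epsilon)/K$. Use the test $D_\epsilon$, padded to have $m\ge n$ inputs, and the parameters (1). Divide $\{0,1\}^n$ into consecutive equal blocks $I_1,\dots,I_B$. Let $u_j$ be uniform on $I_j\times\{0,1\}$. Given $c\in\mathcal C_n$, we construct $\nu_1,\dots,\nu_B$ in order.

At step $j$, obtain an estimated score $f_j$ for $\mu_{j-1}$. For $x\in I_j$, let $\beta(x)$ be the label with the larger score, taking $0$ in a tie. Put
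$$w(x)=|f_j(x,1)-f_j(x,0)|,\qquad y(x)=\begin{cases}1&\text{if }c(x)=\beta(x),\\-1&\text{otherwise.}\end{cases}$$
The pair $(w,y)$ takes $O(m)$ values. By sampling in $I_j$, estimate its distribution within $\ell_1$-distance $\tau$, except with probability $2^{-n}$. Hats will refer to this estimated distribution. Choose $\theta_j\in\{0,\tau,\dots,1,\infty\}$ to maximize
$$a_j=\widehat{\mathbb E}\,[\,y\,\mathbf 1_{w\ge\theta_j}].$$
Then $0\le a_j\le\widehat{\Pr}[y=1]$.

From the estimated mass with $y=1$, select a portion of total mass $a_j$, taking the largest values of $w$ first. Let $e=e(w,y)\in[0,1]$ be the fraction selected at $(w,y)$, so $e=0$ when $y=-1$. For every $\theta>0$,
$$\widehat{\mathbb E}[e\,\mathbf 1_{w\ge\theta}]=\min\{a_j,\widehat{\Pr}[y=1,w\ge\theta]\}\ge\widehat{\mathbb E}[y\,\mathbf 1_{w\ge\theta}].$$
Integrating over $\theta$ gives $\widehat{\mathbb E}[w(y-e)]\le0$.

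To sample $\nu_j$, choose $x\in I_j$ uniformly. Give it a random label with probability $e(w(x),y(x))$, and the label $c(x)$ otherwise. Then
$$\mathbb E_{\nu_j}f_j-\mathbb E_{u_j}f_j=\tfrac12\mathbb E[w(y-e)]\le\tau,\qquad \mathrm{err}_{\nu_j}(c)=\tfrac12\mathbb E[e]\le\frac{a_j+\tau}2 .$$

Suppose all estimates are accurate, which fails with probability at most $2B2^{-n}$. Lemma 3.3 and property i) give $V(\mu_B)\le3/10$. The instances under $\mu_B$ are uniform, so property ii) gives $K\cdot\mathrm{err}_{\mu_B}(c)>1/2-3\epsilon$. Thus the average of the $a_j$ exceeds $(1-6\epsilon)/K-\tau$.

Let $P_\pm$ be the fraction of all instances that have $y=\pm1$ and satisfy $w\ge\theta_j$ in their block $I_j$. For large $n$,
$$P_+-P_-\ge(1-6\epsilon)/K-2\tau\ge\gamma .$$

The cells of our forecaster are the $I_j$, and the advice is $\theta_j$. The predictor can compute $f_j$, since this needs labels only from $I_1,\dots,I_{j-1}$. It assigns probability $(1+\gamma)/2$ to $\beta(x)$ if $w(x)\ge\theta_j$, and probability $1/2$ otherwise. Its loss is
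$$1+\frac{P_++P_-}2\log\frac1{1-\gamma^2}-\frac{P_+-P_-}2\log\frac{1+\gamma}{1-\gamma}\le\mathcal H\Big(\frac{1-\gamma}2\Big),$$
because $P_++P_-\le1$ and $P_+-P_-\ge\gamma$. Inaccurate estimates add $o(1)$ to the expected loss. Apply Lemma 3.1 and let $\gamma$ tend to $1/K$. □

The bound is attained for every rational ratio.

**Theorem 4.2** *Assume (G). For every rational $K\ge1$ there is a class $\mathcal C$, learnable with ratio $K$ under the uniform distribution, such that*
$$\dim_{\mathrm p}(\mathcal C)=\mathcal H\Big(\frac{K-1}{2K}\Big).$$

**Proof.** For $K=1$, take the zero concept. Otherwise put $\alpha=(K-1)/2K$ and $\alpha_n=\alpha-1/n$.

Concatenating Reed–Solomon and Hadamard codes gives a polynomial-time code $E:\{0,1\}^{n\ell}\to\{0,1\}^Q$ with the following property: all messages whose codewords lie within relative distance $1/2-1/(2n)$ of a given word can be listed in polynomial time [21]. We take $Q$ to be a power of two with $n^3\le Q\le n^{O(1)}$. Write $E_k(x)$ for the bit of $E(k)$ in position $x\bmod Q$.

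Let $g$ be the power of two in $[n,2n)$. Divide $\{0,1\}^n$ into $g$ consecutive equal blocks $I_j$ with first elements $t_j$, and also into leaves of size $g$. On $I_j$, obtain $c_\sigma$ from $E_{k_{t_j}}$ as follows.

- If $j=g$, make no change.
- If $j<g$, flip exactly $\lfloor\alpha_ng\rfloor$ labels in each leaf. On the leaf starting at $t$, use the pattern of flips with lexicographic index $\sigma_t\bmod\binom g{\lfloor\alpha_ng\rfloor}$.

This class is keyed. If $\sigma_t$ is replaced by a uniform string, each pattern has probability at most
$$2\Big/\binom g{\lfloor\alpha_ng\rfloor}=2^{-(\mathcal H(\alpha)-o(1))g}.$$
Lemma 3.2 gives $\dim_{\mathrm p}(\mathcal C)\ge\mathcal H(\alpha)$. By Theorem 4.1, it remains only to give the learner.

For each $j$, the learner forms a word of length $Q$ from the first label it sees in each residue class modulo $Q$ inside $I_j$. Polynomially many examples suffice with high probability. It then list-decodes this word. Suppose $E_k$ has error at most $1/2-1/n$ conditioned on $I_j$. The bits of the word are independent, so Hoeffding's inequality shows that $k$ is listed with probability $1-o(1)$. Repetition reduces the failure probability to $\delta/2$.

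For each $j$, each listed $k$ and each bit $b$, the learner forms the candidate that equals $c_{t_j,k}$ before $I_j$, equals $E_k$ on $I_j$, and equals $b$ afterwards. It adds the two constant functions and selects the best candidate on a fresh sample. It suffices to show that some candidate has error at most $K\cdot\mathrm{opt}_\mu$.

Let $c_\sigma$ be optimal, with error $e_j$ conditioned on $I_j$. Call $j$ *decodable* if $E_{k_{t_j}}$ has error at most $1/2-1/n$ there. An index $j$ that is not decodable satisfies
$$Ke_j\ge K\big(\tfrac12-\tfrac1n-\alpha_n\big)=\tfrac12\quad\text{if }j<g,\qquad Ke_j\ge K\big(\tfrac12-\tfrac1n\big)\ge\tfrac12+\alpha_n\quad\text{if }j=g.$$
If no index is decodable, one of the constants suffices. If $g$ is decodable, $c_\sigma$ itself is a candidate. Otherwise let $j<g$ be the last decodable index. The candidate with key $k_{t_j}$ and the better value of $b$ has error at most
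$$\frac1g\Big(\sum_{i\le j}e_i+\alpha_n+\frac{g-j}2\Big)\le\frac Kg\sum_{i\le g}e_i=K\cdot\mathrm{opt}_\mu .\qquad\Box$$

## 5 Dimension and distribution-free learning

This section proves the threshold at $n/\log n$. A distribution-free learner must cope with reweighted examples. We use this to obtain predictions that are almost never wrong, and then to repeat the argument on the instances not yet predicted.

**Theorem 5.1** *Assume $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. If $\mathcal C$ is learnable with ratio $K(n)$, then there is a constant $a>0$, depending on the learner, such that*
$$\dim_{\mathrm p}(\mathcal C)\le\limsup_{n\to\infty}\ \exp\Big(-\frac{a\,n}{K(n)\log n}\Big).$$

**Proof.** Let $D_{1/12}$ use $m_0$ examples. We use a test with $m=n^2m_0$ inputs, each of which is an example or a blank $\bot$. It applies $D_{1/12}$ to the first $m_0$ nonblank inputs, and rejects if there are too few. When inputs are nonblank with probability at least $1/n$, there are too few with probability $o(1)$. Take $\tau$ and $B$ from (1), and put $h=\lfloor n/(2\log B)\rfloor$.

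Divide $\{0,1\}^n$ recursively into $B$ consecutive equal blocks, down to depth $h$. Fix $c\in\mathcal C_n$. Each block $I$ of this tree receives a set $A_I\subseteq I$ of *active* instances. At the root, every instance is active.

Let $I$ have children $I_1,\dots,I_B$. The distribution $u_j$ draws $(x,b)$ uniformly from $I_j\times\{0,1\}$, and returns $(x,b)$ if $x\in A_I$ and $\bot$ otherwise. For $j=1,\dots,B$, do the following.

1. Obtain an estimated score $f_j$ for $\mu_{j-1}$.
2. Draw $n^2$ uniform instances from $I_j$. Let $\theta_j$ be the least value of $f_j(x,c(x))$ among those in $A_I$, and let $z_j=(x,c(x))$ attain it. If none is in $A_I$, put $\theta_j=\infty$.
3. Define $\nu_j$ by drawing $z$ from $u_j$ and replacing it by $z_j$ whenever $z\ne\bot$ and $f_j(z)\ge\theta_j$.
4. Call $x\in A_I\cap I_j$ *decided* if $f_j(x,b)<\theta_j$ for some $b$. For the first such $b$, *guess* the label $1-b$. The undecided instances of $A_I\cap I_j$ form $A_{I_j}$.

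All blocks of the same depth use the same part of the random string. Different depths and different steps use disjoint parts.

*Guesses are rarely wrong.* Fix $A_I$ and $f_j$. Give each $x\in I_j$ the value $f_j(x,c(x))$ if $x\in A_I$, and the value $\infty$ otherwise. A wrong guess on $x$ requires its value to be strictly below those of all $n^2$ instances drawn in step 2. For uniform $x$, this has probability at most $1/(n^2+1)$ by symmetry. Over all depths, the expected fraction of wrongly guessed instances is at most $h/n^2\le1/n$.

*Many instances are decided.* Suppose that $\#A_I\ge\#I/n$ and that the $B$ estimated scores for $I$ are accurate. Step 3 never increases $f_j$, so Lemma 3.3 and property i) give $V(\mu_B)\le3/10$. The probability of a nonblank input under $\mu_B$ is $\#A_I/\#I\ge1/n$. By property ii), $c$ has error greater than $1/(4K)$ under $\mu_B$ conditioned on being nonblank.

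The examples $z_j$ are correctly labelled. An incorrect example $(x,1-c(x))$ survives step 3 only if $x$ is decided, and it then has conditional probability $1/(2\#A_I)$. Hence more than $\#A_I/(2K)$ instances are decided.

Let $\alpha_i$ be the expected fraction of instances that are active at depth $i$. Allowing for blocks with $\#A_I<\#I/n$ and for inaccurate estimates, we obtain
$$\alpha_{i+1}\le\Big(1-\frac1{2K}\Big)\alpha_i+\frac1{2Kn}+B2^{-n}.$$
Consequently,
$$\alpha_h\le\exp(-h/2K)+1/n+hB2^{-n}. \tag{2}$$

*The forecaster.* Its cells are the blocks of depth $h$, which have size at least $2^{n/2}$. For a cell $J$, the adviser runs the procedure along the path from the root to $J$. Whenever the path enters a child $I_j$, it records $\theta_j$. Each threshold has at most $20m+2\le B$ possible values, so the advice fits in $h\log B\le n$ bits.

The predictor reconstructs the same path. Suppose it knows the scores and thresholds on the path down to $I$. These determine membership in $A_I$ throughout $I$, without any query. If the path next enters $I_j$, the predictor performs the steps for $I_1,\dots,I_{j-1}$, all of which precede $J$. It can then sample $\mu_{j-1}$ and compute $f_j$. It reads $\theta_j$ from the advice. Each membership test evaluates at most $2h$ stored scores, so both algorithms run in polynomial time.

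The predictor assigns probability $1-1/n$ to its guess on a decided instance, and predicts evenly on the others. Its expected loss is at most
$$\alpha_h+\log\frac n{n-1}+\frac{\log n}n .$$
Since $B\le n^{O(1)}$, we have $h=\Omega(n/\log n)$. The theorem follows from (2) and Lemma 3.1. □

Read in the other direction, the theorem turns dimension into hardness of approximation for every hypothesis class.

**Corollary 5.2** *Assume $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. A class of positive p-dimension is not learnable with ratio $o(n/\log n)$. A class of p-dimension one is not learnable with ratio $O(n/\log n)$.*

The next theorem shows that neither ratio can be improved.

**Theorem 5.3** *Assume (G), and let $K(n)$ be a polynomial-time computable positive integer.*

1. *If $K=\Omega(n/\log n)$, then for each $\rho<1$ some class learnable with ratio $K$ has p-dimension at least $\rho$.*
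2. *If $K=\omega(n/\log n)$, then some class learnable with ratio $K$ has p-dimension one.*

**Proof.** Let $1/\eta$ be the largest power of two that is at most $\min\{K,n\}/9$. For large $n$,
$$\frac1n\le\eta\le\frac14,\qquad \eta\le\frac{18}{\min\{K,n\}},\qquad 1+\frac8\eta\le\min\{K,n\}. \tag{3}$$
We encode each key by a sparse set on which the concept is forced to be zero. Positive examples will reveal the key by avoiding that set.

**Lemma 5.4** *There are $M=n^{O(1)}$ and sets $R_k\subseteq\{0,1\}^n$, for $k\in\{0,1\}^{n\ell}$, with the following properties.*

a) *The relation $x\in R_k$ is decidable in polynomial time.*

b) *Each $R_k$ contains at most an $\eta$ fraction of every block of size at least $M$.*

c) *Given an explicitly listed rational distribution $X$ with no probability above $1/M$, a polynomial-time algorithm outputs a list containing every $k$ with $\Pr[X\in R_k]\le\eta/8$.*

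**Proof.** We use Li's non-malleable extractor [15, Theorem 1.10, with $\gamma=1/2$]. There is a constant $C\ge1$ such that, for error $\varepsilon$, seed length $e=C\log(n/\varepsilon)$ and any entropy bound $H_0$ with $C\log(e/\varepsilon)\le H_0\le n$, there is a polynomial-time function
$$\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^e\to\{0,1\}^{H_0/4}$$
with the following property. Let $X$ have no probability above $2^{-H_0}$, and let $A$ be a map on seeds without fixed points. Then, averaged over the seed $y$, the statistical distance between
$$\big(\mathrm{Ext}(X,y),\mathrm{Ext}(X,A(y))\big)\quad\text{and}\quad\big(\text{independent uniform string},\ \mathrm{Ext}(X,A(y))\big) \tag{4}$$
is at most $\varepsilon$. Truncating the output preserves this property. As in Chattopadhyay and Zuckerman [4], we use it to obtain near independence outside a small set of seeds.

Put $\kappa=n\ell$. Let $q$ be the least power of two that is at least $4(64C\kappa)^{8C}$, and put $p=\eta/q\ge q^{-2}$. Take $\varepsilon=q^{-7}$ and $H_0=(8C+8)\log q$, and truncate the output to $\log(1/p)$ bits. Set $M=2q^22^{H_0}$ and $m=\lfloor e/\log q\rfloor-1$. Then $1\le m\le8C$ and $q^{m+1}\le2^e<q^{m+2}$. In particular, there are polynomially many seeds, and we may regard $\mathbb F_q^{m+1}$ as a set of seeds.

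*The outer code.* We use the Parvaresh–Vardy code [19, 8], and recall its decoding argument. Let $\Phi\in\mathbb F_q[Y]$ be irreducible of degree $\kappa$, and put $\Delta=\lfloor q/(4\kappa m)\rfloor$. Read $k$ as the coefficients of a polynomial $f$ of degree less than $\kappa$. With $f_i=f^{\Delta^i}\bmod\Phi$, define the set of $q$ seeds
$$W_k=\{(v,f_0(v),\dots,f_{m-1}(v)):v\in\mathbb F_q\}.$$

Given a set $U$ of fewer than $q^m$ seeds, we can list all $k$ with $\#(W_k\cap U)\ge q/2$. To do so, interpolate a nonzero polynomial $T(Y,Y_0,\dots,Y_{m-1})$ that vanishes on $U\cap\mathbb F_q^{m+1}$, with degree less than $q/4$ in $Y$ and less than $\Delta$ in each $Y_i$. It exists because
$$(q/4)\Delta^m\ge(q/4)\big(q/(8\kappa m)\big)^m\ge q^m .$$
For each desired $k$, the polynomial $T(Y,f_0(Y),\dots,f_{m-1}(Y))$ has degree less than $q/2$ and at least $q/2$ roots, so it is zero.

Divide $T$ by the largest power of $\Phi(Y)$ that divides it, reduce modulo $\Phi$, and substitute $Z^{\Delta^i}$ for $Y_i$. The result is a nonzero polynomial in $Z$ over $\mathbb F_q[Y]/\Phi$, of degree less than $\Delta^m$, that has $f$ as a root. In characteristic two, constructing $\Phi$ [20] and finding the roots by Berlekamp's algorithm both take deterministic polynomial time.

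*The sets.* The *tail* of $x$ is its last $\log(1/p)$ bits. Let $\bar x$ be $x$ with its tail set to zero, and define
$$R_k=\{x:\ \mathrm{Ext}(\bar x,y)\text{ equals the tail of }x\text{ for some }y\in W_k\}.$$
Property a) is immediate. Each $y$ accounts for exactly a $p$ fraction of any block of size at least $1/p$. Since $qp=\eta$, property b) follows.

*Decoding.* Suppose $\Pr[X\in R_k]\le\eta/8$. The tails of probability less than $p/2$ have total probability less than $1/2$. Hence some tail $a$ has probability at least $p/2$ and gives $R_k$ conditional probability at most $\eta/4$. The algorithm tries every tail, so we may condition on this one. Now $\bar X$ has no probability above $2/(pM)\le2^{-H_0}$.

Let $S_y$ be the event $\mathrm{Ext}(\bar X,y)=a$. Let $U_1$ consist of the seeds with $|\Pr[S_y]-p|>p/4$. Each has distance greater than $p/4$ in (4), so $\#U_1\le4\varepsilon2^e/p$.

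On the remaining seeds, join distinct $y,y'$ when $\Pr[S_y\cap S_{y'}]>2p^2$. Let $U_2$ be the vertex set of a maximal matching in this graph. Choose a map $A$ without fixed points that swaps each matched pair. For $y\in U_2$, the distance in (4) is at least
$$\Pr[S_y\cap S_{A(y)}]-p\Pr[S_{A(y)}]>3p^2/4 .$$
Thus $\#U_2\le4\varepsilon2^e/(3p^2)$. The set $U=U_1\cup U_2$ is computable in polynomial time, and
$$\#U\le4\varepsilon2^e/p^2\le4q^{m-1}<q^m .$$

If $W_k$ had $q/2$ seeds outside $U$, no two of them would be joined. Inclusion–exclusion would then give
$$\Pr[X\in R_k]\ge\frac q2\cdot\frac{3p}4-\binom{q/2}2\,2p^2\ge\frac{3\eta}8-\frac{\eta^2}4>\frac\eta4,$$
contrary to the choice of $a$. So $\#(W_k\cap U)\ge q/2$, and decoding the outer code lists $k$. □

*The class.* Fix a positive integer $b$. Let $B$ now be the least power of two that is at least $\max\{M,n^b\}$, and put $h=\lfloor n/\log B\rfloor$. Call a block *marked* if its size is $B^i$ for some $1\le i\le h$. For a marked block $J$ with first element $t$, write $R(J)=J\cap R_{k_t}$. Define
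$$c_\sigma(x)=\begin{cases}0&\text{if }x\in R(J)\text{ for some marked block }J,\\ \text{the first bit of }\sigma_x&\text{otherwise.}\end{cases}$$

This class is keyed, with leaves of size $B$, because the key at the start of a leaf determines the keys of the $h$ marked blocks containing it. By b), at most $h\eta B$ labels of a leaf are forced to zero, whatever those keys are. Lemma 3.2 and (3) give
$$\dim_{\mathrm p}(\mathcal C)\ge1-\limsup_n h\eta\ge1-\limsup_n\frac{18\,n}{b\,\min\{K,n\}\log n}.$$
In case 1, this is at least $\rho$ when $b$ is large enough. In case 2, it equals one.

*The learner.* Put $\zeta=\epsilon/(4BnM)$. Draw a sample, and let $\hat\mu$ be its empirical distribution. An instance is *heavy* if its empirical probability exceeds $\zeta$, and *light* otherwise. For a set $J$, let $P(J)$ be the empirical probability of the positive examples whose instances are light and lie in $J$.

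For a pair $(t,k)$, define a hypothesis as follows. On heavy instances, use the majority label in the sample. On light instances, use $c_{t,k}$ before $t$, and use zero from $t$ onwards.

For every marked block $J$ with $P(J)\ge M\zeta$, apply c) to the distribution $P(\cdot\cap J)/P(J)$. There are polynomially many such blocks, since each contains a sample point. Form a hypothesis from the first element of $J$ and each listed key. Add the hypothesis with $t=0$, and return one with the least empirical error.

*Its error.* Let $c_\sigma$ be optimal for $\mu$, with empirical error $\hat e$. Call a marked block $J$ *decodable* if
$$P(J)\ge M\zeta\quad\text{and}\quad P(R(J))\le\frac\eta8P(J).$$
The key of every decodable block is listed. Every other marked block satisfies
$$P(J)\le M\zeta+\frac8\eta P(R(J)). \tag{5}$$

Let $t$ be the largest first element of a decodable block, or $0$ if there is none. The learner considers the hypothesis for $(t,k_t)$. On heavy instances, this hypothesis does at least as well as $c_\sigma$. On light instances before $t$, it equals $c_\sigma$. Its empirical error is therefore at most $\hat e+P([t,2^n))$.

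The interval $[t,2^n)$ is a disjoint union of at most $B$ single instances and at most $Bh$ marked blocks that start after $t$. None of these blocks is decodable. Their sets $R(J)$ are disjoint and $c_\sigma$ vanishes on them, so the values $P(R(J))$ sum to at most $\hat e$. By (5), the returned hypothesis has empirical error at most
$$\Big(1+\frac8\eta\Big)\hat e+B\zeta+BhM\zeta\le\Big(1+\frac8\eta\Big)\hat e+\frac\epsilon2 .$$

Every possible hypothesis is specified by $t$, $k$ and at most $1/\zeta$ labelled instances, hence by $\mathrm{poly}(n,1/\epsilon)$ bits. With a polynomial sample and probability at least $1-\delta$, the empirical errors of all these hypotheses and of $c_\sigma$ are within $\epsilon/(4n)$ of their true errors. By (3), the output then has error at most $K\cdot\mathrm{opt}_\mu+\epsilon$. □

Theorems 5.1 and 5.3 together give the threshold.

**Corollary 5.5** *Assume (G), and let $K(n)$ be a polynomial-time computable positive integer. Consider the classes learnable with ratio $K$.*

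1. *If $K=o(n/\log n)$, all of them have p-dimension zero.*
2. *If $K=\Theta(n/\log n)$, their p-dimensions have supremum one, and the supremum is not attained.*
3. *If $K=\omega(n/\log n)$, one of them has p-dimension one.*

In particular, under (G), polynomial space cannot be replaced by polynomial time in [6, Theorem 4.1], even for learners with a sublinear approximation ratio.

## 6 Future work

The upper bounds follow from $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$ and fail if $\mathrm{BPP}=\mathrm{EXP}$. We do not know whether $\mathrm{BPP}\ne\mathrm{EXP}$ suffices. The learners in Theorems 4.2 and 5.3 are improper, and the corresponding extremal dimensions for proper learners remain open.
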